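# Tight Bounds for Triangle Counting with Predictions in Adjacency List Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2022) used a heavy edge oracle to approximate the number $T$ of triangles in an $m$-edge adjacency list stream in one pass and $\tilde O(\min(m^{2/3}/T^{1/3},\sqrt m))$ space. Their oracle applies a threshold to $R_e$, the number of triangles on an edge $e$ whose third vertex arrives between the endpoints of $e$. We determine how far this can be improved, for small constant error and up to logarithmic factors, when predictions arrive together with the edges.

For $\sqrt m\le T\le m$, their bound is optimal over all thresholds, and even over all one-bit functions of $R_e$. More generally, for every fixed $k$ we find the optimal space, as a function of $m$ and $T$, for oracles with $k+1$ possible answers. Its maximum over $T$ is $m^{1/(k+1)}$ if the answer depends on $R_e$, and $m^{1/(2k+1)}$ if it may also depend on the total number of triangles on $e$. We also give tight bounds for value predictions with bounded multiplicative and additive error. The lower bounds are unconditional and apply to arbitrary one-pass algorithms that answer only at the end of the stream.

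## 1 Introduction

Streaming algorithms for triangle counting usually sample edges, and their variance comes mostly from edges that lie in many triangles. Chen et al. (2022) proposed to identify such edges with a learned oracle. Their largest gains are in the *adjacency list model*, where vertices arrive one at a time with all their incident edges. In this model, one predicted bit per edge lowers the $\tilde O(m/\sqrt T)$ space of McGregor et al. (2016) to $\tilde O(\min(m^{2/3}/T^{1/3},\sqrt m))$. Constant-factor predictions of the count on each edge lower it to $\mathrm{polylog}(m)$.

Their lower bound, however, concerns only arbitrary order streams. In the adjacency list model, a better algorithm or a better threshold might make one bit as useful as a numerical prediction. This raises the question: *how much memory can a prediction of a given precision save?* We answer it with matching lower and upper bounds.

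### 1.1 Our Results and Comparison to Earlier Bounds

If the vertices of a triangle arrive in the order $x,z,y$, we call $xy$ its *long* edge and $xz$ its *short* edge. Let $R_e$ be the number of triangles whose long edge is $e$, and let $N_e$ be the number of all triangles containing $e$.

An algorithm is given $m$ and $T$, with the promise that the graph has at most $m$ edges and between $T/2$ and $T$ triangles. After one pass, it must return a $(1\pm\epsilon)$-approximation with probability at least $2/3$. It sees the prediction for an edge whenever that edge appears in the stream, and has no other access to the oracle.

**Throughout, $C\le T\le m^{3/2}/C$ for a large absolute constant $C$.** Constants in $\Omega(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides factors polynomial in $\log m$, $1/\epsilon$ and $k$. Define

$$
S_0=\min\left(\frac m{\sqrt T},\frac{m^{3/2}}T\right),\qquad S_d=\min\left(T^{1/d},\,S_0^{2/(d+2)}\right)\quad\text{for } d\ge1 .
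$$

The maximum of $S_d$ over $T$ is $m^{1/(d+1)}$ for $d\ge1$, attained at $T=m^{d/(d+1)}$.

**Table 1.** One-pass space for fixed $k$ and small constant $\epsilon$, omitting logarithmic factors. The first four rows use the best oracle of the given kind.

| Prediction | Upper bound of Chen et al. | Our upper and lower bound |
|---|---|---|
| One bit about $R_e$ | $\min(\sqrt m,\ m^{2/3}/T^{1/3})$ | $\min(T,\ m^{2/3}/T^{1/3},\ m/T^{2/3})$ |
| One bit about $N_e$ | the same | $S_2$ |
| $k+1$ labels, from $R_e$ | | $S_k$ |
| $k+1$ labels, from $(R_e,N_e)$ | | $S_{2k}$ |
| $(\alpha,\beta)$-accurate value | $\alpha+m\beta/T$ | $\min\big(S_0,\ \min(\alpha,T,\sqrt m)+m\beta/T\big)$ |

#### 1.1.1 Perfect Oracles

Our first theorem covers every way of reporting $R_e$ with $k+1$ labels. The labeling function may depend on $m$ and $T$, and need not be monotone.

**Theorem 1.** *Let $k\ge1$, and suppose each edge is labeled $\phi(R_e)$, where $\phi$ takes at most $k+1$ values. Every one-pass algorithm with $\epsilon\le1/600$ uses $\Omega(S_k)$ bits. Conversely, there is a $\phi$ defined by $k$ thresholds for which $\tilde O(S_k)$ bits suffice.*

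For $k=1$, this shows that Algorithm 1 of Chen et al. is optimal for its kind of oracle throughout $\sqrt m\le T\le m$. In particular, its worst-case space $\sqrt m$ cannot be improved by more than logarithmic factors. Below this range the answer is $T$, and above it the answer is $m/T^{2/3}$.

The theorem also gives the precision needed for very small space. To reach $\mathrm{polylog}(m)$ space for every $T$ with $\epsilon=1/600$, it is necessary and sufficient to report $(1\pm o(1))\log_2\log m$ bits about each $R_e$.

Chen et al. remark that their algorithm also works with a threshold on $N_e$. We show that $k$ such thresholds are worth $2k$ thresholds on $R_e$, and that combining the two statistics gives nothing more.

**Theorem 2.** *Let $k\ge1$, and suppose each edge is labeled $\phi(R_e,N_e)$, where $\phi$ takes at most $k+1$ values. Every one-pass algorithm with $\epsilon\le1/(600(k+1))$ uses $\Omega(S_{2k}/k)$ bits. Conversely, there is a $\phi$ defined by $k$ thresholds on $N_e$ for which $\tilde O(S_{2k})$ bits suffice.*

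#### 1.1.2 Value Oracles

Call a prediction $p$ *$(\alpha,\beta)$-accurate* if $R_e\le p(e)\le\alpha R_e+\beta$ for every edge. This is a special case of the randomized $(\alpha,\beta)$ value oracles of Chen et al., so the lower bound below also applies to theirs.

**Theorem 3.** *Let $\alpha\ge1$ and $\beta\ge0$ be integers, and let*

$$V=\min\big(S_0,\ \min(\alpha,T,\sqrt m)+m\beta/T\big).$$

*Every one-pass algorithm that achieves $\epsilon\le1/600$ for all $(\alpha,\beta)$-accurate predictions uses $\Omega(V)$ bits. Conversely, $\tilde O(V)$ bits suffice for such predictions.*

Thus both terms of their $\tilde O(\alpha+m\beta/T)$ bound are necessary, provided that $\alpha\le\min(T,\sqrt m)$ and the bound is at most $S_0$. None of the three theorems determines the optimal dependence on $\epsilon$.

**Related Works.** The closest lower bound is that of Kallaugher et al. (2019), for adjacency list streams without predictions. They reduce from three-party number-on-forehead pointer jumping of size $m/\sqrt T$. The best published lower bound we know for that problem is the square root of its size (see Viola and Wigderson, 2009). Their result is therefore tight only under a conjecture, and it does not account for an oracle.

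In arbitrary order streams, Boldrin and Vandin (2024) give practical algorithms with predictions, and Sawettamalya and Yu (2026) study lower bounds without predictions. We know of no published lower bound for adjacency list streams with predictions.

**Ideas from Prior Works.** Our hard instance starts from the pointer jumping graph and vertex blow-up of Kallaugher et al. (2019). Lemmas A.1 and A.2 are forms of the standard information argument for the Index problem. We use the rectangle property in the spirit of Bar-Yossef et al. (2004). The new ingredients are the five-player switching argument of Section 2 and the extra triangles that hide the answer from the oracle.

The algorithms adapt known tools: the two edge samples of McGregor et al. (2016), the layered sampling of Chen et al., and vertex sampling as in Kallaugher and Price (2017) and Jayaram and Kallaugher (2021).

**Preliminaries.** Graphs are simple, with vertex names in $[m^3]$. Each non-isolated vertex $v$ arrives once, as a list of *entries* $(v,u)$, one for each neighbor $u$. The order is adversarial and unknown to the algorithm. Both entries of an edge carry its label. Our lower bounds hold even if each entry also says whether the list of $u$ has already arrived.

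Space is measured in bits in the worst case, and is at least one. The oracle's own space is free.

A label is *legal* for a value of $(R_e,N_e)$ if the oracle may output it there. Two values are *confusable* if they have a common legal label.

Write $U=\min(m,T)$, so that $S_0=m\sqrt U/T$. For $d\ge1$, the number $s=S_d\ge1$ satisfies

$$
s^d\cdot\max(1,sT/m)^2=U. \tag{1}
$$

Indeed, the solution of (1) is $\min(U^{1/d},S_0^{2/(d+2)})$, and the second term is the smaller one when $T>m$.

## 2 Lower Bounds in the Adjacency List Model

We describe a communication game and then encode it as a labeled stream. The proofs are in Appendix A.

**The Game.** Every edge appears twice in the stream. If three players hold the three vertices of a triangle, any two of them share part of their input. This is why the earlier reduction leads to a number-on-forehead problem. A streaming algorithm has a further weakness: on seeing an edge, it does not know *where* in the stream the other copy is. Our game preserves this weakness.

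Fix positive integers $n$ and $M$. A *bag* is a multiset of $\mathrm{Poisson}(n)$ independent uniform elements of $\Omega=[M]^2$. Draw four independent bags $B_{13},B_{15},B_{23},B_{25}$ and an independent uniform pair $e^*=(x^*,y^*)\in\Omega$. Five players receive the following inputs, where $+$ denotes multiset union.

| Player | Input |
|---|---|
| $P_1$ | $B_{13}+B_{15}$ |
| $P_2$ | $B_{23}+B_{25}$ |
| $P_3$ | $B_{13}+B_{23}$ |
| $P_4$ | $y^*$, and the multiset of first coordinates of $B_{13}+B_{15}$ |
| $P_5$ | $e^*$, and $B_{15}+B_{25}$ |

No player is told which bag an element came from. Each player sends one message to the next, and $P_5$ accepts or rejects.

For $I\subseteq\{13,15,23,25\}$, let $\mathcal D_I$ be the distribution obtained by adding $e^*$ to each bag indexed by $I$ before handing out the inputs. The YES distribution is $\mathcal D_{15}$, and the NO distribution is $\mathcal D_{25}$.

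Think of each pair $(x,y)$ as an edge. The list of $x$ is held by $P_1$ or $P_2$, and the list of $y$ by $P_3$ or $P_5$. Player $P_4$ holds a hub $z$, adjacent to $y^*$ and to the vertices of $P_1$. Then $x^*,z,y^*$ is a triangle in the YES case and not in the NO case.

**Lemma 2.1 (Switching).** *For a deterministic protocol with $\sigma$-bit messages, the acceptance probabilities under $\mathcal D_{15}$ and $\mathcal D_{25}$ differ by at most $5\sqrt{2\sigma/n}$.*

The proof follows the chain

$$
\mathcal D_{15}\ \approx\ \mathcal D_{15,23}\ =\ \mathcal D_{13,25}\ \approx\ \mathcal D_{25}. \tag{2}
$$

The middle equality holds because, in both distributions, each of $P_1,P_2,P_3,P_5$ receives one copy of $e^*$. Such an input is not a valid stream, since $x^*$ and $y^*$ each have two lists, but a protocol can still be run on it. Each outer step adds one element to a bag whose two holders do not have the other copy. Short messages are almost insensitive to this change.

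**Hiding the Answer from the Oracle.** We replace each $x$ by $g$ vertices, the hub by $a$ vertices, and each $y$ by $b$ vertices. The planted triangle becomes $gab$ triangles, and the oracle could expose it by labeling its edges differently from the others.

To prevent this, we give every edge of the same type a common number of extra triangles. For example, every $x$–$y$ edge gets $r$ of them, so the oracle would have to distinguish $r$ from $r+a$. We can afford this when $nr\le a$. An oracle with $k+1$ labels must confuse two of any $k+2$ geometrically spaced values, which supplies $r$ and $a$.

**Proposition 2.2.** *Let $n\ge n_0:=4\cdot10^6$ be an integer, and let $L=\lceil nT/m\rceil$. Suppose that integers $g,a,b\ge1$ and $r,r',h\ge0$ satisfy:*

1. *$a\ge\max(nr,L)$ and $b\ge\max(nr',L)$;*
2. *$ab\le m/100$ and $(g+h)ab\le T/100$;*
3. *$(r,r)$ is confusable with $(r+a,r+a)$, $(0,r')$ with $(0,r'+b)$, and $(0,h)$ with $(0,h+g)$.*

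*Then every one-pass algorithm with $\epsilon\le gab/(3T)$ uses at least $n/600$ bits.*

All three lower bounds follow by choosing these parameters.

## 3 Matching Algorithms in the Adjacency List Model

A *class* is a set of triangles defined by a condition on the labels of the long and short edges. An edge is *long-eligible* for the class if its label can occur on the long edge under this condition. We define *short-eligible* in the same way. Our algorithms partition the triangles into classes and apply the following lemma to each.

**Lemma 3.1.** *Suppose a class $\mathcal C$ has at most $m_1$ long-eligible and $m_2$ short-eligible edges, and let $0<\eta\le1/2$. In one pass, $|\mathcal C|$ can be estimated within $\eta T$, with probability at least $1-\eta$, using $(1+Q)\cdot\mathrm{poly}(\log m,1/\eta)$ bits. Here we may take:*

*(a) $Q=m_1D/T$ if every edge is the long edge of at most $D$ triangles of $\mathcal C$, or $Q=m_2D/T$ if every edge is the short edge of at most $D$ of them;*

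*(b) $Q=\sqrt{m_1m_2U}/T$ in all cases.*

We call $Q$ the *cost* of the class. To obtain space $s$, we place consecutive thresholds a factor $s$ apart. Each class below the last threshold then costs $O(s)$ by part (a). Equation (1) ensures that the last class also costs $O(s)$. Appendix B has the details.

## References

- Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- C. Boldrin and F. Vandin. Fast and accurate triangle counting in graph streams using predictions. arXiv:2409.15205, 2024.
- J. Y. Chen, T. Eden, P. Indyk, H. Lin, S. Narayanan, R. Rubinfeld, S. Silwal, T. Wagner, D. P. Woodruff, and M. Zhang. Triangle and four cycle counting with predictions in graph streams. *ICLR*, 2022. arXiv:2203.09572.
- R. Jayaram and J. Kallaugher. An optimal algorithm for triangle counting in the stream. *APPROX/RANDOM*, 2021.
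- J. Kallaugher, A. McGregor, E. Price, and S. Vorotnikova. The complexity of counting cycles in the adjacency list streaming model. *PODS*, 2019.
- J. Kallaugher and E. Price. A hybrid sampling scheme for triangle counting. *SODA*, 2017.
- A. McGregor, S. Vorotnikova, and H. T. Vu. Better algorithms for counting triangles in data streams. *PODS*, 2016.
- P. Sawettamalya and H. Yu. Gap-majority lemmas in communication complexity. arXiv:2607.07396, 2026.
- E. Viola and A. Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica*, 2009.

## A Omitted Proofs from Section 2

### A.1 Adding One Element to a Bag

Write $d_{\rm TV}$ for total variation distance, and set $\delta=\sqrt{2\sigma/n}$. By Pinsker's inequality, a KL divergence of at most $4\sigma/n$ nats implies distance at most $\delta$.

In the next two lemmas, $B$ is a bag, $e=(x,y)$ is uniform in $\Omega$, and $W$ is side information. These three are independent. The function $f$ takes at most $2^{4\sigma}$ values.

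**Lemma A.1.** *The laws of $(W,e,f(B+e,W))$ and $(W,e,f(B,W))$ are within distance $\delta$.*

*Proof.* It suffices to prove this for each fixed value of $W$, which we omit from the notation. The multiplicities $B(\omega)$, for $\omega\in\Omega$, are independent Poisson variables with mean $\lambda=n/|\Omega|$. Hence every multiset $B'$ satisfies

$$\Pr[B+\omega=B']=\Pr[B=B']\cdot B'(\omega)/\lambda .$$

For each value $\pi$ of $f$, let

$$q(\pi)=\Pr[f(B)=\pi],\qquad \ell_{\pi,\omega}=\mathbb E[B(\omega)\mid f(B)=\pi]/\lambda.$$

Then $\Pr[f(B+\omega)=\pi]=q(\pi)\ell_{\pi,\omega}$, so $\ell$ is the likelihood ratio of the two laws.

For any reals $t_\omega$, Jensen's inequality and the Poisson moment generating function give

$$
\lambda\sum_\omega t_\omega\ell_{\pi,\omega}\le\ln\mathbb E\Big[\exp\Big(\sum_\omega t_\omega B(\omega)\Big)\ \Big|\ f(B)=\pi\Big]\le\ln\frac1{q(\pi)}+\lambda\sum_\omega\big(\exp(t_\omega)-1\big).
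$$

Take $t_\omega=\ln\ell_{\pi,\omega}$, passing to the limit where $\ell_{\pi,\omega}=0$. This yields

$$
\frac n{|\Omega|}\sum_\omega\big(\ell_{\pi,\omega}\ln\ell_{\pi,\omega}-\ell_{\pi,\omega}+1\big)\le\ln\frac1{q(\pi)} .
$$

Now average over $\pi\sim q$. Since a likelihood ratio has mean one, the left side becomes $n$ times the KL divergence. The right side becomes the entropy of $f(B)$, which is at most $4\sigma$. ∎

The next lemma says that the second coordinate of the added element stays hidden even when all first coordinates are revealed. Let $\mathbf x(B)$ be the multiset of first coordinates of $B$.

**Lemma A.2.** *Let $y'$ be uniform in $[M]$ and independent of everything else. The laws of*

$$\big(W,\mathbf x(B+e),e,f(B+e,W)\big)\quad\text{and}\quad\big(W,\mathbf x(B+e),e,f(B+(x,y'),W)\big)$$

*are within distance $\delta$.*

*Proof.* In both experiments, generate the multiset given to $f$ as $J=1+\mathrm{Poisson}(n)$ independent uniform pairs $(x_i,y_i)$. Choose the index $I$ of the added pair uniformly from $[J]$. In the first experiment, $e=(x_I,y_I)$. In the second, $e$ consists of $x_I$ and a fresh uniform coordinate.

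Fix $W$, $J$ and all the $x_i$. The $y_i$ are independent, and the value of $f$ does not depend on $I$. The KL divergence between the two laws of $(I,e,f)$ is therefore the average mutual information

$$\frac1J\sum_{i=1}^J\mathrm I(y_i;f)\le\frac{\mathrm H(f)}J\le\frac{4\sigma}J .$$

Finally, $\mathbb E[1/J]=(1-\exp(-n))/n\le1/n$. ∎

### A.2 Proof of Lemma 2.1

We treat the two outer steps of (2) together.

- In **Case 1**, let $(A,B)=(B_{23},B_{15})$, and let $\Pi$ be the first three messages.
- In **Case 2**, let $(A,B)=(B_{13},B_{25})$, and let $\Pi$ be the first four messages.

In either case, let $W$ consist of the other two bags. For $i,j\in\{0,1\}$, run the protocol with $A+ie^*$ and $B+je^*$ in place of $A$ and $B$. Let $p_{ij}$ be the acceptance probability, and let $\mu_{ij}$ be the law of $(W,e^*,\Pi)$. We need to bound $|p_{11}-p_{01}|$.

We first show that

$$
|p_{11}-p_{01}|\le d_{\rm TV}(\mu_{10},\mu_{00})+d_{\rm TV}(\mu_{01},\mu_{00}). \tag{3}
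$$

Fix $W$ and $e^*$. The input of each player who contributes to $\Pi$ now depends on only one of the two bags. In Case 1, $P_1$ depends on $B$, while $P_2,P_3$ depend on $A$. In Case 2, $P_2$ depends on $B$, while $P_1,P_3,P_4$ depend on $A$. Thus $\Pi=\pi$ holds exactly when $A+ie^*$ and $B+je^*$ are each consistent with $\pi$. The inputs of the remaining players do not depend on $A+ie^*$, so the output is determined by $\Pi$ and $B+je^*$.

Let $u_i(\pi)$ and $v_j(\pi)$ be the probabilities that $A+ie^*$ and $B+je^*$, respectively, are consistent with $\pi$. Then $u_iv_j$ is the conditional law of $\Pi$. The probability of accepting given $\Pi=\pi$ does not depend on $i$. Hence the conditional acceptance probabilities in experiments $11$ and $01$ differ by at most

$$
d_{\rm TV}(u_0v_1,u_1v_1)=\sum_\pi(u_0-u_1)_+v_1\le\sum_\pi(u_0-u_1)_+v_0+\sum_\pi u_0(v_1-v_0)_+ .
$$

The last two sums are $d_{\rm TV}(u_0v_0,u_1v_0)$ and $d_{\rm TV}(u_0v_1,u_0v_0)$. Averaging over $W$ and $e^*$ proves (3).

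**Case 1.** The first three messages are a function of the four bags alone. Apply Lemma A.1 to $A$ with side information $(W,B)$, and to $B$ with side information $(W,A)$. Each term of (3) is at most $\delta$. So the acceptance probabilities under $\mathcal D_{15}$ and $\mathcal D_{15,23}$ differ by at most $2\delta$.

**Case 2.** Apply Lemma A.1 to $B$, with side information $(W,A)$ and with $f$ the first three messages. When $i=0$, the fourth message is a function of $(W,A,e^*,f)$. Therefore $d_{\rm TV}(\mu_{01},\mu_{00})\le\delta$.

The other term needs an extra step, because $P_4$ knows $y^*$ and also sees part of $A$. Let $y'$ be fresh and uniform. Let $\mu'$ be the law of $(W,e^*,\Pi)$ when the two bags are $A+(x^*,y')$ and $B$, and $P_4$ still receives $y^*$.

Apply Lemma A.2 to $A$, with side information $(W,B)$ and with $f$ the first three messages. The fourth message is a function of the tuple in that lemma, so $d_{\rm TV}(\mu_{10},\mu')\le\delta$.

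Next apply Lemma A.1 to $A$, with added element $(x^*,y')$, side information $(W,B,y^*)$, and $f$ all four messages. This gives $d_{\rm TV}(\mu',\mu_{00})\le\delta$.

By (3), the acceptance probabilities under $\mathcal D_{25}$ and $\mathcal D_{13,25}$ differ by at most $3\delta$. Since $\mathcal D_{15,23}=\mathcal D_{13,25}$, the lemma follows. ∎

### A.3 Proof of Proposition 2.2

Take $M=2500n^2$. Call a YES or NO input *good* if:

- each of the four original bags has size within $n/100$ of $n$; and
- among the pairs in these bags together with $e^*$, no first coordinate and no second coordinate is repeated.

By Chebyshev's inequality, the first condition fails with probability at most $4\cdot10^4/n\le0.01$. When it holds there are at most $5n$ pairs, so the second fails with probability at most $25n^2/M=0.01$. An input is therefore good with probability at least $0.98$.

**The graph.** Given a good input, take the union of the following complete tripartite graphs. Vertex sets with different names are disjoint, and a $Q$-set may be empty.

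| One copy for | Parts | Sizes |
|---|---|---|
| each pair $(x,y)$ held by $P_1$ or $P_2$ | $X_x,\ Q_x,\ Y_y$ | $g,\ r,\ b$ |
| each pair $(x,y)$ held by $P_1$ | $Q'_x,\ X_x,\ Z$ | $r',\ g,\ a$ |
| the value $y^*$ | $Q'',\ Z,\ Y_{y^*}$ | $h,\ a,\ b$ |

Add a fixed disjoint clique with $T_0\in[T/2,3T/4]$ triangles and at most $m/2$ edges. Such a clique exists because $C\le T\le m^{3/2}/C$.

All neighbors of a vertex in a $Q$-set lie in its own tripartite graph. After deleting the $Q$-sets and the clique, the only possible triangles are in $X_{x^*}\times Z\times Y_{y^*}$. These $gab$ *planted* triangles are present exactly in the YES case.

**Size.** Conditions 1 and 2 give

$$n(g+h)(a+b)=n(g+h)ab\left(\frac1a+\frac1b\right)\le n\cdot\frac T{100}\cdot\frac{2m}{nT}=\frac m{50}.$$

There are at most $5n$ pairs, and $P_1$ holds at most $3n$ of them. Using $nr\le a$ and $nr'\le b$, the number of edges outside the clique is at most

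$$
5n(gr+gb+rb)+3n(gr'+ga+r'a)+h(a+b)+ab\le8n(g+h)(a+b)+9ab\le m/4 .
$$

The number of triangles outside the clique is at most

$$5ngrb+3ngr'a+hab+gab\le9(g+h)ab<T/4.$$

So the graph satisfies the promise. Assigning fixed names to all potential vertices uses $M(g+r+r'+b)+O(m)=O(m^2)$ names, which fit in $[m^3]$.

**The gap.** Let $\tau=T_0+hab+4ngrb+2ngr'a$. The number of non-planted triangles differs from $\tau$ by at most

$$(0.04n+1)grb+(0.02n+1)gr'a\le gab/10 .$$

An estimate with error at most $\epsilon T\le gab/3$ therefore exceeds $\tau+gab/2$ exactly in the YES case.

**The stream.** The players produce the following lists in turn. Each orders its pairs, and the entries within a list, by name.

1. For each of its pairs, $P_1$ produces the lists of $Q'_x$, then $X_x$, then $Q_x$.
2. For each of its pairs, $P_2$ produces the lists of $X_x$, then $Q_x$.
3. For each of its pairs, $P_3$ produces the lists of $Y_y$.
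4. $P_4$ produces the lists of $Q''$, then $Z$.
5. $P_5$ produces the lists of $Y_y$ for each of its pairs, then those of the clique.

Each player can do this from its own input. The lists of $P_1$ and $P_2$ are determined by their pairs. The neighbors of $Y_y$ are $X_x\cup Q_x$, whichever player holds $x$, together with $Z\cup Q''$ if $y=y^*$. The neighbors of $Z$ and $Q''$ are determined by $y^*$ and the first coordinates held by $P_1$. Whether a neighbor has already arrived is determined by the types of the two sets.

**The labels.** In a NO instance, the value $(R_e,N_e)$ of an edge outside the clique depends only on the types of the two sets it joins. In a YES instance the values are the same, except on edges of planted triangles:

| Edge type | Usual value | Value in a planted triangle |
|---|---|---|
| $X$–$Y$ | $(r,r)$ | $(r+a,r+a)$ |
| $X$–$Z$ | $(0,r')$ | $(0,r'+b)$ |
| $Z$–$Y$ | $(0,h)$ | $(0,h+g)$ |

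By condition 3, we can fix in advance one label per edge type that is legal on every good input. The clique also gets fixed legal labels. The players attach these labels to their entries.

**The protocol.** Given an algorithm using $\sigma$ bits, the players run it on their lists and pass along its memory. Player $P_5$ accepts if the estimate exceeds $\tau+gab/2$. A player who cannot complete the simulation from its input and the received message gives a fixed default response. This defines a protocol on all inputs.

The protocol is correct with probability at least $0.98\cdot\frac23$ under each of $\mathcal D_{15}$ and $\mathcal D_{25}$. Its acceptance probabilities therefore differ by at least $0.3$, and we can fix its random bits while keeping this gap. Lemma 2.1 gives $5\sqrt{2\sigma/n}\ge0.3$, so $\sigma\ge n/600$. ∎

### A.4 The Lower Bounds in Theorems 1, 2 and 3

In each proof, we choose $n$ proportional to the claimed bound and set $L=\lceil nT/m\rceil\le2\max(1,nT/m)$. If $n<n_0$, the claimed bound is $O(1)$ and there is nothing to prove. We therefore assume $n\ge n_0$.

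**Lemma A.3.** *If a function $\psi$ on the nonnegative integers takes at most $k+1$ values, there are integers $r\ge0$ and $a$ with $\psi(r)=\psi(r+a)$ and $\max(nr,L)\le a\le L(n+1)^k$.*

*Proof.* Two of the $k+2$ numbers $0,L,L(n+1),\dots,L(n+1)^k$ have the same image. Call them $r<r+a$. If $r=0$, then $a\ge L$. Otherwise $r+a\ge(n+1)r$, so $a\ge nr\ge L$. ∎

**Lemma A.4.** *Suppose the legal labels depend only on $R_e$. If $r$ and $r+a$ are confusable, $a\ge\max(nr,L)$, and $aL\le U/100$, then every one-pass algorithm with $\epsilon\le1/600$ uses at least $n/600$ bits.*

*Proof.* Apply Proposition 2.2 with $r'=h=0$, $b=L$ and $g=\lfloor T/(100ab)\rfloor\ge1$. The last two pairs in condition 3 are confusable because all four values have $R_e=0$. Also $gab\ge T/200$. ∎

**Proof of the lower bound in Theorem 1.** Let $n=\lfloor S_k/400\rfloor-1$. By (1), we have $L^2(n+1)^k\le U/100$. Lemma A.3 applied to $\phi$ gives $r$ and $a$ satisfying the hypotheses of Lemma A.4. ∎

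**Proof of the lower bound in Theorem 2.** Let $n=\lfloor S_{2k}/(400(k+1))\rfloor-1$. Apply Lemma A.3 to $v\mapsto\phi(v,v)$ to obtain $r,a$, and to $v\mapsto\phi(0,v)$ to obtain $r',b$. By (1),

$$ab\le L^2(n+1)^{2k}\le\frac U{100(k+1)} .$$

Hence $g_0=\lfloor T/(100(k+1)ab)\rfloor$ is at least one. Two of the numbers $0,g_0,\dots,(k+1)g_0$ have the same image under $\phi(0,\cdot)$. Call them $h<h+g$. Then $(g+h)ab\le T/100$ and $gab\ge T/(200(k+1))$, so Proposition 2.2 applies. ∎

**Proof of the lower bound in Theorem 3.** If $r+a\le\alpha r+\beta$, the prediction $r+a$ is legal for both $R_e=r$ and $R_e=r+a$. Also $V\le s_1+s_2$, where

$$s_1=\min(S_0,m\beta/T),\qquad s_2=\min(S_0,\alpha,T,\sqrt m).$$

It suffices to prove the bounds $\Omega(s_1)$ and $\Omega(s_2)$ separately. Since $C$ is large, $U\ge800$.

For the first bound, take $n=\lfloor s_1/20\rfloor$, $r=0$ and $a=L$. Since $\beta$ is an integer, $a\le\beta$. Moreover $nT/m\le\sqrt U/20$, so

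$$aL\le4\max(1,U/400)=U/100.$$

Lemma A.4 applies.

For the second bound, take $n=\lfloor s_2/400\rfloor$, $r=\lceil L/n\rceil$ and $a=nr$. Then $r+a=(n+1)r\le\alpha r$ and $L\le a\le L+n$. We have $s_2\le U$. We also have $s_2^2T/m\le U$: this follows from $s_2\le\sqrt m$ when $T\le m$, and from $s_2\le m^{3/2}/T$ when $T>m$. Consequently,

$$
aL\le L^2+nL\le4\max\left(1,\frac U{400^2}\right)+2\max\left(n,\frac{n^2T}m\right)\le\frac U{200}+\frac U{200}.
$$

Lemma A.4 applies again. ∎

## B Omitted Proofs from Section 3

### B.1 Proof of Lemma 3.1

Suppose we store an entry $(x,u)$ and its label when the list of $x$ arrives. For each later vertex $v$, we can check whether its list contains both $x$ and $u$, and read the label of $xv$. This needs only two flags and one label for each stored entry.

If $v$ comes before $u$, the triangle has long edge $xu$. If $v$ comes after $u$, it has short edge $xu$. Thus a stored entry can serve two purposes:

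- As a *long sample*, it counts the triangles of $\mathcal C$ with long edge $xu$, and reports the count when $u$ arrives.
- As a *short sample*, it becomes active when $u$ arrives. It then finds each triangle of $\mathcal C$ with short edge $xu$ when that triangle's last vertex arrives.

If $u$ arrived before $x$, the entry never reports and never becomes active. The algorithm therefore does not need to know which endpoint came first.

Below we obtain error $O(\eta T)$, failure probability $O(\eta)$, and the claimed space in expectation. Aborting at $1/\eta$ times the bound on the expected space, and rescaling $\eta$, gives the lemma.

**Part (a).** Store each long-eligible entry independently with probability $p=\min(1,D/(\eta^3T))$. Return the sum of the reported counts divided by $p$. This estimate is unbiased. It is exact if $p=1$, and otherwise has variance at most $DT/p=\eta^3T^2$. Chebyshev's inequality gives the error bound. The expected number of stored entries is at most $2m_1p$. The argument for short edges is the same.

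**Part (b).** Select each vertex on arrival with probability $q=\min(1,U/(\eta^3T))$. Let $\mathcal C'$ be the set of triangles of $\mathcal C$ whose first vertex is selected. A vertex lies in at most $U$ triangles. As in part (a), $|\mathcal C'|/q$ is within $\eta T$ of $|\mathcal C|$ with probability at least $1-\eta$. Fix such a selection, so that $|\mathcal C'|\le2qT$.

Let $\rho=\sqrt{m_2U/m_1}$. From the lists of selected vertices, take independent long and short samples of the eligible entries, at the respective rates

$$
p_1=\min\left(1,\frac{8\rho}{\eta^3qT}\right),\qquad p_2=\min\left(1,\frac{3\ln(2m/\eta)}{\eta^2\rho}\right).
$$

Let $d_e$ be the number of triangles of $\mathcal C'$ with long edge $e$. These triangles have distinct short edges. When the later endpoint of $e$ arrives, the short samples therefore find $c_e\sim\mathrm{Bin}(d_e,p_2)$ of them. By Chernoff's bound and a union bound, with probability at least $1-\eta$ every edge satisfies

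$$|c_e/p_2-d_e|\le\eta\max(d_e,\rho).$$

Fix such a short sample. Call $e$ *large* if $c_e/p_2\ge2\rho$. A large edge has $d_e\ge\rho$, and hence $c_e/p_2=(1\pm\eta)d_e$. Every other edge has $d_e\le4\rho$.

Maintain a running sum. Add $c_e/p_2$ for each large edge, and add $d_e/p_1$ for each other edge whose long sample reports. The first part has total error at most $2\eta qT$. The second part is unbiased for the remaining triangles. It is exact if $p_1=1$, and otherwise has variance at most

$$4\rho\cdot2qT/p_1=\eta^3(qT)^2.$$

Dividing the sum by $q$ thus estimates $|\mathcal C|$ within $4\eta T$, with probability at least $1-3\eta$.

The expected number of stored entries is at most

$$
2q(m_1p_1+m_2p_2)\le\mathrm{poly}(\log m,1/\eta)\left(\frac{m_1\rho}T+\frac{m_2U}{\rho T}\right).
$$

Both terms in parentheses equal $\sqrt{m_1m_2U}/T$. ∎

### B.2 The Upper Bounds in Theorems 1, 2 and 3

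When there are $t$ classes, we run Lemma 3.1 on all of them in parallel with $\eta=\epsilon/(3t)$, and add the estimates. It remains to bound the costs.

For Theorem 1 let $s=S_k$, and for Theorem 2 let $s=S_{2k}$. Use the thresholds

$$\theta_j=\max(1,sT/m)\cdot s^{j-1},\qquad j=1,\dots,k.$$

The label of $e$ is the number of thresholds that are at most $R_e$ in Theorem 1, or at most $N_e$ in Theorem 2.

**Proof of the upper bound in Theorem 1.** Let class $j$ consist of the triangles whose long edge has label $j$. Since $\sum_eR_e\le T$, at most $T/\theta_j$ edges have label $j\ge1$.

Class $0$ is empty if $\theta_1=1$. Otherwise, part (a) gives it cost $m\theta_1/T=s$. For $0<j<k$, part (a) gives cost $(T/\theta_j)\theta_{j+1}/T=s$.

For class $k$, equation (1) reads $\theta_1^2s^k=U$. If $\theta_1=sT/m$, part (b) with $m_1=T/\theta_k$ and $m_2=m$ gives cost

$$\sqrt{\frac{mU}{T\theta_k}}=\sqrt{\frac{m\theta_1s}T}=s .$$

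Otherwise $\theta_1=1$ and $T<m$, so $T=s^k$. Part (a) with $D=T$ then gives cost $T/\theta_k=s$. ∎

**Proof of the upper bound in Theorem 2.** Now at most $3T/\theta_j$ edges have label $j\ge1$. Classify each triangle by the smaller label $j$ of its long and short edges. For $j<k$, split further according to which of the two edges attains it, breaking ties in favor of the long edge. Apply part (a) to that edge with $D=\theta_{j+1}$. As above, the cost is at most $3s$.

For $j=k$, both edges have label $k$. Equation (1) reads $\theta_1s^k=\sqrt U$. Part (b) with $m_1=m_2=3T/\theta_k$ therefore gives cost $3\sqrt U/\theta_k=3s$. ∎

**Proof of the upper bound in Theorem 3.** Ignoring the predictions, part (b) with $m_1=m_2=m$ gives cost $S_0$.

To use the predictions, first replace $p(e)$ by $\min(\lfloor p(e)\rfloor,m)$, which is still $(\alpha,\beta)$-accurate. Consider the triangles whose long edge has $p(e)\le2\beta$. There are none if $\beta=0$, and otherwise they cost $2m\beta/T$ by part (a).

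Every edge with $p(e)>2\beta$ has $R_e>p(e)/(2\alpha)>0$, so there are at most $T$ such edges. We can estimate the number of triangles with such a long edge in any of three ways:

- Part (a) with $m_1=D=T$ costs $T$.
- Part (b) with $m_1=T$ and $m_2=m$ costs at most $\sqrt m$.
- Split into $O(\log m)$ classes according to $p(e)\in[2^j,2^{j+1})$. Each has $m_1\le2\alpha T/2^j$ and $D=2^{j+1}$, so it costs at most $4\alpha$ by part (a).

Choosing the cheapest option in advance gives space $\tilde O(V)$. ∎
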